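\documentclass[11pt,a4paper]{article}

\usepackage{amssymb, amsmath}
\def\q{\hfill\rule{0.5ex}{1.3ex}}
\newcommand{\st}[1]{\par\vspace{2mm}\noindent{\bf #1.}}
\newcommand{\pf}{\par\noindent{\bf Proof. }}
\newcommand{\poly}{\mathrm{poly}}

\title{Approximation schemes for weighted early work scheduling on identical parallel machines with arbitrary due dates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider non-preemptive jobs, all available at time zero, which are scheduled on identical parallel machines so as to maximize the weighted amount of work done before their due dates. Li [arXiv:2007.12388] gave an efficient polynomial time approximation scheme (EPTAS) for unit weights and a common due date, and asked whether a polynomial time approximation scheme exists for different due dates. We give a deterministic EPTAS for arbitrary due dates and arbitrary weights, with the number of machines part of the input. For unit weights and arbitrary due dates, we need only $2^{\poly(1/\epsilon)}+\poly(1/\epsilon)\,n$ arithmetic operations, where $n$ is the number of jobs and $\epsilon$ is the accuracy. We also show that, with arbitrary weights and due dates, there is no fully polynomial time approximation scheme even for two machines, unless P$=$NP.
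\end{abstract}

\section{Introduction}
The early work of a job is the part of it that is processed before its due date. In weighted early work scheduling, $n$ jobs are run without preemption on $m$ identical machines, and the weighted sum of their early work is to be maximized. This objective suits situations in which an order or a harvest is worth something even when only part of it is ready on time. We denote the problem by $P||X_w$, and its unit weight case by $P||X$.

A polynomial time approximation scheme (PTAS) returns, for each fixed $\epsilon>0$, a solution worth at least $1-\epsilon$ times the optimum in polynomial time. The scheme is efficient (an EPTAS) if it takes time $f(1/\epsilon)N^{O(1)}$, where $N$ is the input length and $f$ is computable. It is fully polynomial (an FPTAS) if $f$ is a polynomial.

Most known results assume unit weights and a common due date. In this setting, Sterna \& Czerniachowska (2017) obtained a PTAS for $m=2$, Chen et al. (2020) an FPTAS for fixed $m$, and Gy\"orgyi \& Kis (2020) a PTAS for arbitrary $m$. Li (2020) gave an EPTAS which takes time $O(n)$ for fixed $\epsilon$. Here the objective is a sum of concave functions of the machine loads, so the EPTAS of Alon et al. (1998) and the faster one of Jansen et al. (2020) also apply. Recently, Palma Foster et al. (2026) showed that the largest processing time rule has the tight ratio $11/12$.

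Less is known beyond this setting. Choi et al. (2021) gave approximation algorithms for the two cases in which either the weights or the due dates are all equal. Li (2020) asked whether the problem with different due dates has a PTAS, and we know of no earlier answer. One obstacle is that the data cannot simply be rounded. Two unit weight jobs with processing times $L,1$ and due dates $1,L+1$ have optimal value $2$ on one machine. Lowering the second due date to $L$ halves this value, however large $L$ is.

In this paper, we remove both assumptions from Li's EPTAS and answer his question.
\begin{itemize}
\item $P||X_w$ has a deterministic EPTAS (Theorem 11). Its running time is polynomial in $1/\epsilon$ as well, once $m$ exceeds a threshold of order $\epsilon^{-7}\log^2(1/\epsilon)$ (Theorem 4).
\item $P||X$ has an EPTAS using $2^{\poly(1/\epsilon)}+\poly(1/\epsilon)\,n$ arithmetic operations (Theorem 6). Thus Li's linear bound holds for arbitrary due dates.
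\item The two-machine problem $P_2||X_w$ has no FPTAS unless P$=$NP (Theorem 12).
\end{itemize}
The improvement lies in the class of instances covered. For unit weights and a common due date, the scheme of Jansen et al. (2020) still has the better dependence on $\epsilon$.

We use several known techniques: time stretching on a geometric grid (Afrati et al., 1999), the flow formulation of interval scheduling (Arkin \& Silverberg, 1987), shifting (Hochbaum \& Maass, 1985), and dynamic programming over shifted hierarchical grids (Arora, 1998; Erlebach et al., 2005). Treating many machines by linear programming and few machines separately is familiar from throughput maximization (Im et al., 2020; Armbruster et al., 2026).

Section 2 fixes the notation and proves two lemmas. Section 3 builds an auxiliary instance which settles the case of many machines. Sections 4 and 5 give the schemes for unit and arbitrary weights. Section 6 proves the hardness result, and Section 7 lists open questions.

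\section{Preliminaries}
Job $j$ has a length (processing time) $p_j$, a due date $d_j$ and a weight $w_j$, all positive integers. If it starts at time $s\ge0$, its {\it gain} is
\[
g_j(s)=w_j\min\{p_j,(d_j-s)^+\},\qquad\text{where } x^+=\max\{x,0\}.
\]
Let $q_j=\min\{p_j,d_j\}$, and call $v_j=w_jq_j=g_j(0)$ the {\it value} of $j$. The function $g_j$ is non-increasing, and for $s,x\ge 0$ it satisfies
\begin{equation}\label{gain}
g_j(s+x)\ge g_j(s)-\frac{x}{q_j}v_j,\qquad g_j(s)\ge \Big(1-\frac{s}{d_j}\Big)v_j .
\end{equation}
We write $p(\cdot)$ and $v(\cdot)$ for the total length and value of the jobs in a set or a schedule, $g(\sigma)$ for the total gain of a schedule $\sigma$, and $OPT$ for the largest total gain.

A schedule may contain idle time and may omit jobs, since idle time can be removed and omitted jobs appended without loss. It is {\it proper} if each of its jobs starts before its due date. We fix a proper optimal schedule $\sigma^*$ without idle time. Without loss of generality,
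\[
\text{A1: } m\le n, \text{ and } 1/\epsilon \text{ is an integer with } 1/\epsilon\ge 10.
\]
The notation $O(\epsilon)$ hides only absolute constants, so it is enough to reach gain $(1-O(\epsilon))OPT$.

\st{Lemma 1} Let $\lambda\ge1$, and let $A$ be a list of jobs in which the predecessors of each job $j$ have total length at most $\lambda d_j$. Then some sublist has gain at least $v(A)/(4\lambda)$ on one machine. In particular, $v(\sigma^*)\le 4OPT$.
\pf Keep each job independently with probability $1/(2\lambda)$. A kept job $j$ has expected start time at most $d_j/2$, so its expected gain is at least $v_j/2$ by (\ref{gain}). This proves the first claim. For the second, apply the first to each machine of $\sigma^*$ with $\lambda=1$. \q

\vspace{2mm}
A {\it bin} is a time interval on one machine. Bins on the same machine are always disjoint. The next lemma lets us treat sufficiently small jobs as divisible.

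\st{Lemma 2} Suppose that a schedule lies in $r$ bins, whose total idle time before $t$ is $F(t)$. Let $A$ be a set of further jobs, each with a deadline $\bar d_j\le d_j$ and an amount $z_j\in(0,p_j]$. Suppose that every deadline $t$ occurring in $A$ satisfies
\[
\sum_{j\in A:\,\bar d_j\le t}z_j+(r+1)\max_{j\in A:\,\bar d_j\le t}p_j\le F(t).
\]
Then jobs of $A$ with total gain at least $\sum_{j\in A}w_jz_j$ can be added within the bins, without delaying any job. If there are $\kappa$ distinct deadlines, this takes $O(\kappa(n+r))$ operations.
\pf Scan $A$ in order of deadlines. Whenever two scanned jobs have $0<z_j<p_j$, move amount from the one of smaller weight to the other, until one of them has $z_j\in\{0,p_j\}$. At the end, round up the last fractional amount, and select the jobs with $z_j=p_j$. The sum $\sum w_jz_j$ never decreases. Just after a prefix has been scanned, its total is still the original one, and at most one of its amounts changes later. Hence the selected jobs with deadline at most $t$ have total length at most $F(t)-ry$, where $y$ is the maximum in the hypothesis.

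For each deadline $t$, in increasing order, pass once through the bins. Assign selected jobs with deadline $t$ to the current bin as long as the total length assigned to it is at most its idle time before $t$. If a job were left over, every bin would have less than $y$ of this idle time to spare. The assigned length would then exceed $F(t)-ry$, which is impossible.

In each bin, the assigned jobs meet their deadlines when they are run preemptively, in order of deadlines, during the idle time. Now run all jobs of the bin without preemption, in order of their completion times. No completion time increases. \q

\section{An auxiliary instance for many machines}
We may replace $p_j$ by $\min\{p_j,d_{\max}\}$, because no job gains anything after time $d_{\max}$. Let $\delta=\epsilon^3$. The {\it grid points} are the integer powers of $1+\delta$ in $[\delta d_{\min}/2,4d_{\max}]$, and a {\it slot} is the interval between two consecutive grid points. Let $\bar p_j$ and $\bar d_j$ be $p_j$ and $d_j$ rounded down to powers of $1+\delta$.

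A job is {\it small} if $p_j\le\epsilon d_j$, and {\it big} otherwise. The {\it type} of a big job is $\tau=(\bar p_j,\bar d_j,w_j)$, and $n_\tau$ is the number of big jobs of type $\tau$. A type $(\bar p,\bar d,w)$ is {\it local} if $\bar p\le \bar d/\delta$, and {\it extended} otherwise. A {\it placement} of this type is an interval $P=[a,b)$, where $a$ is a grid point in $[\delta\bar d,\bar d]$, and $b$ is the first grid point that is at least
\[
a+(1+\delta)\bar p\quad\text{(local type)},\qquad (1+2\delta)\bar p\quad\text{(extended type)}.
\]
Any job of the type fits into $P$ when started at $a$, and it gains at least $\pi_{\tau P}=w\min\{\bar p,\bar d-a\}$.

All placements of an extended type have the same right end. A local placement lies in $[\delta\bar d,2\bar d/\delta]$, so it consists of at most $H=\lceil\log_{1+\delta}(2/\delta^2)\rceil$ slots. Put
\[
m_0=(H^2+2)/\epsilon=O(\epsilon^{-7}\log^2(1/\epsilon)).
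\]
Let $x_{\tau P}\ge 0$ count the jobs of type $\tau$ with placement $P$, and let $\Lambda_x(t)=\sum_\tau\sum_{P\ni t}x_{\tau P}$. Each small job has a variable $z_j\in[0,p_j]$. The auxiliary instance is described by the linear program
\begin{eqnarray*}
\max&&\sum_{\tau,P}\pi_{\tau P}x_{\tau P}+\sum_{j\text{ small}}w_jz_j\\
s.t.&&\sum_Px_{\tau P}\le n_\tau\quad\text{for every type }\tau,\\
&&\Lambda_x(t)\le m\quad\text{for every grid point }t,\\
&&\sum_{j\text{ small}:\,\bar d_j\le t}z_j+\int_0^t\Lambda_x(s)\,ds\le(1+\epsilon)mt\quad\text{for every grid point }t.
\end{eqnarray*}

\st{Theorem 3} The optimum of this program is at least $(1-40\epsilon)OPT$.
\pf Stretch the time axis of $\sigma^*$ by the factor $1+\lambda$, where $\lambda=7\epsilon^2$. Consider a big job with original start time $S<d$, omitting its index. Let $a$ be the first grid point that is at least $\max\{(1+\lambda)S,\delta\bar d\}$. Then $a\le(1+\lambda)S+2\delta d$. Since $q\ge\epsilon d$,
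\[
\bar d-a\ge d-S-(3\delta+\lambda)d\ge d-S-10\epsilon q .
\]
If $a>\bar d$, omit the job. Otherwise give it the placement $[a,b)$. As $\bar p\ge(1-\delta)p$, the loss is at most $10\epsilon v$ in either case. Moreover, $d<p/\epsilon$ gives
\[
b\le(1+\delta)\big(a+(1+2\delta)p\big)\le(1+\lambda)S+3\delta d+(1+4\delta)p\le(1+\lambda)(S+p).
\]
So each placement lies in the stretched interval of its job, and $\Lambda_x\le m$.

For a small job, let $z_j$ be its early work in $\sigma^*$. After stretching, this work lies before $(1+\lambda)d_j\le(1+\epsilon)\bar d_j$, and it is disjoint from the placements on its machine. This gives the last constraint. The total loss is at most $10\epsilon v(\sigma^*)\le40\epsilon OPT$. \q

\st{Theorem 4} If $m\ge m_0$, a schedule for $P||X_w$ with gain $(1-O(\epsilon))OPT$ can be found in time polynomial in $N$ and $1/\epsilon$.
\pf The program has size polynomial in $N$ and $1/\epsilon$. Let $(x,z)$ be an optimal solution. We round $x$ to an integral $x'$ without decreasing the objective.

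For the local types, solve the transportation problem in which type $\tau$ is used at most $n_\tau$ times and interval $P$ at most $\lceil\sum_{\tau\text{ local}}x_{\tau P}\rceil$ times. It has an integral optimum. At most $H^2$ of these intervals contain a given slot, so the load rises by at most $H^2$.

For the extended types, take a node for each grid point and each type. For each placement $P=[a,b)$ of $\tau$, add an arc from $a$ to $\tau$ with profit $\pi_{\tau P}$. Add one arc of capacity $n_\tau$ from $\tau$ to the common right end $b$. For each slot, add an arc from its right end to its left end, with capacity equal to the load of the extended types in $x$ on that slot, rounded up. In a circulation, the flow on this last arc equals the load on the slot. The extended part of $x$ is a feasible circulation, so there is an integral one of no smaller profit. It raises the load by at most $1$.

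Thus $\Lambda_{x'}\le\Lambda_x+H^2+1\le\Lambda_x+\epsilon m-1$. A sweep from left to right puts the chosen placements on $m'=\lceil(1+6\epsilon)m\rceil$ machines. The idle time before a grid point $t$ is at least
\[
\sum_{\bar d_j\le t}z_j+\big(m'-(1+2\epsilon)m+1\big)t\ \ge\ \sum_{\bar d_j\le t}z_j+2\epsilon(m'+1)t,
\]
because $(1-2\epsilon)m'\ge(1+2\epsilon)m$. A small job with $\bar d_j\le t$ has length at most $2\epsilon t$, so Lemma 2 adds small jobs with gain at least $\sum w_jz_j$. Finally, keep the $m$ machines of largest gain. This retains a fraction $m/m'\ge1-7\epsilon$ of the gain, and Theorem 3 completes the proof. \q

\section{An EPTAS for $P||X$}
In this section all weights are $1$. We count arithmetic operations, including comparisons and rounding. For $1\le k\le m$, let $q^*$ be the $k$-th largest of the numbers $q_j$. Let $U_k$ be the least $t\ge q^*$ such that
\begin{equation}\label{U}
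p(\{j: q_j\le q^*,\ d_j>t\})\le kt .
\end{equation}
All jobs in this set have $p_j=q_j\le q^*$.

\st{Lemma 5} $OPT\ge kU_k/2$, and $U_k$ can be computed with $O(n)$ operations.
\pf Clearly $OPT\ge kq^*$. If $q^*\le t<U_k$, the jobs in (\ref{U}) have total length more than $kt$. Fill $k$ machines with them one after another, each until its load reaches $t$. Either all $k$ machines are filled, or all these jobs are used and every load is below $2t$. In both cases the early work is at least $kt/2$. Let $t$ tend to $U_k$.

Condition (\ref{U}) is monotone in $t$. Test it at the median of the undecided due dates, and then discard half of the jobs, remembering the total length of those discarded from above. With linear time selection, this finds $U_k$ in $O(n)$ operations. \q

\st{Theorem 6} The problem $P||X$ has an EPTAS which uses $2^{\poly(1/\epsilon)}+\poly(1/\epsilon)\,n$ arithmetic operations.
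\pf {\it Case 1: $m\ge m_0$.} Let $k=\lceil\epsilon m\rceil$ and $U=U_k$. All jobs with $d_j>U$ can gain their full values on $3k$ additional machines. Indeed, fewer than $k$ of them have $q_j>q^*$, and these get a machine each. By (\ref{U}), the next fit rule packs the others on $2k$ machines before time $U$. We omit the jobs with $d_j<\epsilon^2U$, which gain at most $m\epsilon^2U\le2\epsilon OPT$ in any schedule.

Apply Theorem 4 to the remaining jobs, with $U$ as the unit of time. (Section 3 does not need integral data.) Then keep the best $m$ of the $m+3k$ machines. The gain is $(1-O(\epsilon))OPT$.

The remaining due dates lie in $[\epsilon^2,1]$, so there are $\poly(1/\epsilon)$ grid points and types. Small jobs with equal $\bar d_j$ can share one variable. A linear program can be solved with a number of operations polynomial in the encoding length of its constraint matrix alone (Tardos, 1986). So the program and the two flow problems take $\poly(1/\epsilon)$ operations. All other steps, including Lemma 2, take $\poly(1/\epsilon)\,n$ operations.

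{\it Case 2: $m<m_0$.} Let $U=U_1$, so that the jobs with $d_j>U$ have total length at most $U$. Put
\[
y=\frac{\epsilon U}{m+1},\qquad R=\frac{(m+1)U}{y}=\frac{(m+1)^2}{\epsilon},\qquad u=\frac{\epsilon U}{R}.
\]
Call a job {\it fine} if $p_j\le y$, and {\it coarse} otherwise. A proper schedule has at most $U/y$ coarse jobs with $d_j\le U$ on each machine, and hence at most $R$ coarse jobs in all.

Classify the coarse jobs with $d_j\le U$ by $(\lfloor d_j/u\rfloor,\lfloor q_j/u\rfloor)$. The {\it pool} consists of the $R$ shortest jobs of each class (all of them if there are fewer), and of all coarse jobs with $d_j>U$. It has $\poly(m/\epsilon)$ jobs. Let ${\cal D}$ consist of the numbers $iy$ and $p_e+iy$, for pool jobs $e$ and integers $0\le i\le3U/y$. The deadline $\bar d_j$ of a fine job is $d_j$ rounded down to ${\cal D}$.

A {\it pattern} is a schedule of at most $R$ pool jobs in which the idle period directly before each job has a length in $\{0,u,2u,\ldots,3U\}$. For each pattern, with idle time $F(t)$ before $t$, we maximize the sum of the amounts $z_j\in[0,p_j]$ of the fine jobs subject to
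\begin{equation}\label{fluid}
\sum_{\bar d_j\le t}z_j\le(F(t)-\epsilon U)^+\quad\text{for all }t\in{\cal D}.
\end{equation}
This is done greedily in order of deadlines, and it needs only the total length of the fine jobs with each deadline. We choose the pattern for which its gain plus $\sum z_j$ is largest, and complete it by Lemma 2, applied to the jobs with $z_j>0$. This takes $2^{\poly(m/\epsilon)}+\poly(m/\epsilon)\,n$ operations.

It remains to exhibit a good pattern. In $\sigma^*$, replace each coarse job outside the pool by an unused pool job of its class, and remove the resulting idle time. No job is delayed, and the loss is at most $Ru=\epsilon U$.

On a machine of $\sigma^*$, consider the last job with due date at most $U$. Its predecessors have total length at most $U$, and so do its successors. If there is no such job, the load is at most $U$. Hence the fine jobs on a machine have total length at most $3U$. After the replacement, they run within $[0,3U]$ or within $[p_e,p_e+3U]$ for a pool job $e$. So a machine does at most $y$ units of fine work between consecutive points of ${\cal D}$, and none after the last point.

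Let $z_j$ be the early work of each fine job in this schedule. Remove the fine jobs, and round the idle periods down to multiples of $u$. The result is a pattern, and the rounding reduces the idle time before any $t$ by at most $Ru$. Therefore
\[
\sum_{\bar d_j\le t}z_j\le F(t)+Ru+my\le F(t)+2\epsilon U\quad\text{for all }t\in{\cal D}.
\]
Cancelling the first $3\epsilon U$ units of the amounts in order of deadlines (or all, if there are fewer) gives (\ref{fluid}). The total loss is at most $4\epsilon U\le8\epsilon OPT$. \q

\section{An EPTAS for $P||X_w$}
By Theorem 4, it suffices to give an algorithm with running time $f(m,1/\epsilon)N^{O(1)}$. Below, $f$ stands for various computable functions. We discard the jobs of very small value, at a loss of at most $\epsilon v_{\max}\le\epsilon OPT$, so that
\[
\text{A2: } v_j\ge\epsilon v_{\max}/n\text{ for every job }j.
\]
A job is {\it short} if $p_j\le d_j$, and {\it long} otherwise. The lengths of long jobs are never rounded. We first schedule short jobs in a few bins, then allow a few long jobs, and finally reduce the whole problem to this case.

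For an integer $G\ge2$, a {\it $G$-ladder} is a sequence $y_k=G^{2s+2k/\epsilon}$, $k\in\mathbb Z$, where $s\in\{0,\ldots,1/\epsilon-1\}$. A number is {\it near} the ladder if it lies in $[y_k/G,Gy_k)$ for some $k$. Each positive number is near exactly one of the $1/\epsilon$ ladders. We will often delete the jobs of a schedule for which a given parameter is near a ladder. On average over the ladders, these jobs carry an $\epsilon$ fraction of the value.

The first lemma creates an idle period at little cost.

\st{Lemma 7} Let $y>0$, and let a list $\sigma$ run on one machine from time $o$ without idle time. Suppose that each job is {\it fine} ($p_j\le y$) or {\it coarse} ($q_j\ge y/\epsilon^2$). After deleting some fine jobs, we can split $\sigma$ into two sublists $A$ and $B$ such that:

(a) $A$ consists of fine jobs, and $p(A)+y\le3y/\epsilon$;

(b) running $A$, an idle period of length $y$, and $B$ from time $o$ delays no job by more than $3y/\epsilon$, and loses at most $4\epsilon v(\sigma)$ in gain.
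\pf Collect the fine jobs, in order, into groups, closing a group once its length reaches $y$. Each group has length below $2y$. If fewer than $1/\epsilon$ groups are closed, let $A$ contain all fine jobs. Otherwise delete the least valuable of the first $1/\epsilon$ groups, and let $A$ consist of the rest of these groups. Then (a) holds, and the deletion costs at most $\epsilon v(\sigma)$.

No job of $A$ is delayed. A fine job of $B$ has no new predecessor and has lost predecessors of length at least $y$, so it is not delayed either. A coarse job is delayed by at most $p(A)+y$, and it loses at most $3\epsilon v_j$ by (\ref{gain}). \q

\st{Lemma 8} Given at most $r$ bins, a set of short jobs and $\theta\in(0,1)$, we can compute a schedule in these bins in time $f(r,1/\theta,1/\epsilon)N^{O(1)}$. Its gain is at least $g(\sigma)-4\epsilon v(\sigma)$ for every schedule $\sigma$ of such jobs in the bins that leaves the last $\theta$ fraction of each bin idle.
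\pf We may assume that $\sigma$ is proper. Let bin $i$ be $[o_i,o_i+\ell_i]$, and call $t-o_i$ the {\it offset} of time $t$ in it. Put
\[
x_j=\max_i\min\{\ell_i,d_j-o_i\}.
\]
Job $j$ gains at most $w_jx_j^+$, so discarding the jobs with $x_j<\epsilon p_j$ costs at most $\epsilon v(\sigma)$. Every other job of $\sigma$ ends by offset $x_j+p_j\le2x_j/\epsilon$.

Let $G=\lceil6r/(\epsilon^2\theta)\rceil$ and $\Gamma=G^{2/\epsilon}$. We try every $G$-ladder $(y_k)$, and discard the jobs for which $p_j$ or $x_j$ is near it. For some ladder this costs at most $2\epsilon v(\sigma)$. Group $k$ consists of the jobs with $Gy_k\le x_j<y_{k+1}/G$. Its {\it region} consists of the offsets between $y_k$ and $\min\{\ell_i,y_{k+1}\}$ in each bin $i$ with $\ell_i>y_k$. The regions are disjoint, so we treat each nonempty group separately.

Fix a group $k$, and write $y=y_k$ and $u=y/(2\Gamma)$. Each of its jobs is {\it fine} ($p_j<y$) or {\it coarse} ($p_j\ge Gy$). A {\it pattern} is a set of disjoint intervals in the region whose ends have offsets in $u\mathbb Z$. There are $2^{O(r\Gamma^2)}$ patterns. For each of them, we compute a maximum gain matching of coarse jobs to intervals into which they fit, starting each job at the left end.

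Let $F(t)$ be the time before $t$ that lies in the region and outside the pattern. For the fine jobs, we maximize $\sum w_jz_j$ subject to $0\le z_j\le p_j$ and
\[
\sum_{d_j\le t}z_j\le\big(F(t)-(r+1)y\big)^+\quad\text{for each due date $t$ in the group}.
\]
We add fine jobs by Lemma 2, and keep the best result over all patterns.

It remains to show that some pattern loses at most an $\epsilon$ fraction of the value that the group has in $\sigma$. In $\sigma$, the jobs of the group end by offset $2y_{k+1}/(\epsilon G)\le y_{k+1}/2$. So each bin holds at most $\Gamma$ of its coarse jobs. Let $Y=4ry/\epsilon$. Delay the $h$-th of these jobs in a bin by an amount in
\[
[\,y+Y+(2h-2)u,\ y+Y+(2h-1)u\,),
\]
chosen so that its offset is a multiple of $u$. Round its length up to a multiple of $u$. The resulting intervals are disjoint, and no endpoint moves by more than $Y+2y\le\epsilon\theta Gy$. A bin that holds a coarse job has an idle tail of length at least $\theta Gy$. So the intervals lie in the region and form a pattern. By (\ref{gain}), each coarse job loses at most $\epsilon v_j$.

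Let $F_0(t)$ be the time before $t$ in the bins, at offsets below $y_{k+1}$, that $\sigma$ does not use for coarse jobs of the group. The fine jobs with $d_j\le t$ have early work at most $F_0(t)$ in $\sigma$. In each bin we gave up the first $y$ units of time and at most $\Gamma u\le y$ units for rounding, while delays cannot increase the busy time before $t$. Hence $F(t)\ge F_0(t)-2ry$.

If $t=d_j$ for a job $j$ of the group, then also $F(t)\ge Y$, because the offsets $[y,y+Y]$ are free in a bin attaining $x_j$. Therefore
\[
F(t)-(r+1)y\ge(1-\epsilon)F(t)+2ry\ge(1-\epsilon)F_0(t).
\]
So the early work of the fine jobs in $\sigma$, scaled by $1-\epsilon$, is a feasible choice of $z$. \q

\vspace{2mm}
The {\it scale} of a positive number $x$ is $\lfloor\log_2x\rfloor$. For a set $A$ of jobs and integers $c\le\alpha$, consider the short jobs of $A$ whose due date has scale $\alpha$ and whose length has scale $c$. One machine of a proper schedule holds at most $2^{\alpha-c+1}$ of them. Choose that many of largest value, or all if there are fewer. Let $\nu(A)$ be the total value chosen over all pairs $(\alpha,c)$.

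For fixed $\alpha$, the chosen jobs have total length $O(2^\alpha\log N)$. Indeed, each $c\ge\alpha-\log_2n$ contributes at most $2^{\alpha+2}$, and all smaller $c$ together contribute at most $2^{\alpha+1}$. Listing the chosen jobs by due date, Lemma 1 gives
\begin{equation}\label{nu}
\nu(A)=O(\log N)\,OPT .
\end{equation}
Note that $\nu$ is additive on sets whose due dates have no scale in common.

\st{Lemma 9} Given at most $r$ bins $[o_i,b_i]$ and a set $A$ of jobs, we can compute a schedule of jobs of $A$ in these bins in time $f(r,1/\epsilon)N^{O(1)}$. Its gain is at least
\[
g(\sigma)-O(\epsilon)v(\sigma)-\epsilon\nu(A)/\log N
\]
for every schedule $\sigma$ of jobs of $A$ in the bins that has at most $r$ long jobs and finishes in each bin $i$ by time $b_i/2$.
\pf We modify $\sigma$ so that its long jobs and their start times can be enumerated.

{\it Step 1: candidates for the long jobs.} Let $\kappa=\epsilon/(r\log N)$. Scan the length scales upwards. Mark a scale whenever the contribution to $\nu(A)$ since the last mark, including this scale, exceeds $\kappa\nu(A)$. There are at most $1/\kappa$ marks, and a run of consecutive unmarked scales contributes at most $\kappa\nu(A)$.

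For $\zeta\ge1$, consider the long jobs $e\in A$ with $d_e\ge\zeta$. Classify them by
\[
\big(\lfloor\log_{1+\epsilon}v_e\rfloor,\ \lfloor\log_{1+\epsilon}\tilde d_e\rfloor\big),\qquad\text{where }\tilde d_e=\min\{d_e,2n\zeta/\epsilon\}.
\]
Let $C(\zeta)$ contain the $r$ shortest jobs of each class, or all if there are fewer. A long job has $g_e(s)=v_e(1-s/d_e)^+$. For $s\le2n\zeta$, replacing $d_e$ by $\tilde d_e$ changes the second factor by at most $\epsilon$. So does changing $\tilde d_e$ by a factor of at most $1+\epsilon$. Hence two jobs $e,e'$ of one class satisfy
\begin{equation}\label{similar}
g_{e'}(s)\ge g_e(s)-3\epsilon v_e\quad\text{for }s\le2n\zeta .
\end{equation}
Let $Z_0$ consist of $1$, the numbers $o_i\geq 1$, and $2^c$ for the marked scales $c$. Put
\[
Z_{h+1}=Z_h\cup\{p_e: e\in C(\zeta),\ \zeta\in Z_h\}.
\]
The {\it candidates} are the jobs in the sets $C(\zeta)$ with $\zeta\in Z_r$. By A2, there are $(r\log N/\epsilon)^{O(r)}$ of them.

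We treat the long jobs of each bin from left to right. Throughout, we keep the schedule proper and free of idle time, by moving jobs earlier and dropping jobs that gain nothing. Let $e$ be the $h$-th long job of bin $i$, and consider its predecessors in the bin. Let $c$ be the largest marked scale that does not exceed the length scale of its longest short predecessor. Delete its short predecessors with length scale above $c$, or all of them if $c$ does not exist. Their scales lie in one unmarked run, so this costs at most $\kappa\nu(A)$.

Let $\zeta$ be the largest of $1$, $o_i$, $2^c$ (if defined), and the lengths of the long predecessors of $e$. By induction, $\zeta\in Z_{h-1}$. We have $\zeta\le d_e$, because the schedule was proper before the deletion. After the deletion, $e$ starts by time $2n\zeta$. If $e\notin C(\zeta)$, one of the $r$ shortest jobs of its class is unused, and we put that job in place of $e$. This delays no job.

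By (\ref{similar}), this step costs at most $r\kappa\nu(A)+3\epsilon v(\sigma)$ in all. The value of the schedule grows by a factor of at most $1+\epsilon$. All long jobs are now candidates. Their due dates increase along each bin, since the schedule is proper.

{\it Step 2: start times.} Let $\eta=\epsilon/r$ and $\theta=\eta^{2/\eta}/4$. Again treat the long jobs $e$ of each bin from left to right. For some $y\in\{\eta^{2h}d_e:1\le h\le1/\eta\}$, the short successors of $e$ with $y<p_j<y/\eta^2$ carry at most an $\eta$ fraction of the value of the schedule. Delete them and close the gaps. Then apply Lemma 7, with $\eta$ in place of $\epsilon$, to $e$ and its successors in the bin. All long jobs in this list are coarse, so $B$ begins with $e$. We obtain an idle period of length $y\ge4\theta d_e$ directly before $e$, and later applications do not affect it.

The at most $r$ applications cost $O(\epsilon)v(\sigma)$ in total. Each of them delays a long job $e'$ by at most $3\eta d_{e'}$, so $e'$ finally starts before $2d_{e'}$. The application at $e$ postpones the finishing time in its bin by at most $y\le\eta^2p_e$, so bin $i$ is finished by $3b_i/4$. Now round the start of each long job $e$ down to a multiple of $2\theta d_e$. An idle period of length at least $2\theta d_e$ remains before it. The long jobs cut the bins into at most $2r$ smaller bins, and the last $\theta$ fraction of each of these is idle.

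{\it Step 3: the algorithm.} Enumerate all feasible choices of at most $r$ candidates $e$, each with a bin and a start time in $[0,2d_e]$ that is a multiple of $2\theta d_e$. Fill the remaining bins with short jobs of $A$ by Lemma 8, and return the best schedule. Steps 1 and 2 give the stated gain. The number of choices is $f(r,1/\epsilon)(\log N)^{O(r^2)}$. Since $(\log N)^k\le f(k)N$, the running time is as stated. \q

\vspace{2mm}
We now decompose the time axis. Let $G$ be the least power of two with $G\ge(m+1)/\epsilon^2$, and let $\Gamma=G^{2/\epsilon}$. Choose a $G$-ladder, and discard the jobs for which $p_j$ or $d_j$ is near it. Take consecutive terms $\beta_0<\cdots<\beta_T$ of the ladder, with $T=O(N)$, such that $\beta_0\le1$ and $\beta_T$ exceeds all $p_j$ and $d_j$. These terms are the {\it boundaries}, and $[\beta_{k-1},\beta_k)$ is {\it block} $k$.

The {\it span} of a long job $e$ is the set of blocks that meet $[d_e,p_e]$. The job {\it crosses} a boundary $\beta$ if $d_e<\beta<p_e$. In a proper schedule, a long job ends later than twice its start time. So the completion times of the long jobs on a machine at least double from one to the next. It follows that a block lies in the spans of at most
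\[
\Delta=m(2+\log_2\Gamma)
\]
jobs of a proper schedule.

Next we give the blocks masses, which bound the values of the long jobs. Let $\Phi_k$ be the largest total value of long jobs with pairwise disjoint spans within the first $k$ blocks. These numbers are found by the usual recursion for weighted interval selection. Lemma 1, with $\lambda=1$, gives $\Phi_T\le4OPT$. Let $\omega=v_{\max}/T$, and give block $k$ the mass
\[
\mu_k=1+\lfloor(\Phi_k-\Phi_{k-1})/\omega\rfloor .
\]
Write $\mu(e)$ for the mass of the span of $e$, and $W$ for the total mass. If $e$ has span $\{k,\ldots,k'\}$, then $\Phi_{k'}\ge\Phi_{k-1}+v_e$. Therefore
\begin{equation}\label{mass}
v_e\le\omega\mu(e),\qquad\omega W\le5OPT,\qquad W\le(n+1)T .
\end{equation}
For any set $Q$ of blocks, the long jobs of a proper schedule whose spans lie in $Q$ satisfy
\begin{equation}\label{ply}
\sum_e\mu(e)\le\Delta\,\mu(Q).
\end{equation}

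Let $G'=\Delta^2/\epsilon$ and $K=(G')^{2/\epsilon}$. Choose a $G'$-ladder $(\gamma_\ell)$, let $L$ be the first index with $\gamma_L>G'W$, and choose $\xi\in\{0,\ldots,\gamma_L-1\}$. Represent the blocks by consecutive intervals of lengths $\mu_1,\ldots,\mu_T$ in $[0,W)$. For $0\le\ell<L$, the points $\xi+\gamma_\ell\mathbb Z$ cut the line into intervals. The blocks that lie entirely in one such interval, if there are any, form a {\it cell} of level $\ell$. The only cell of level $L$ is the {\it root}, which consists of all blocks.

The cells form a tree. A cell of level $\ell$ has mass at most $\gamma_\ell$, and it contains at most $K+1$ cells of level $\ell-1$, which are its {\it children}. The {\it range} of a cell is the union of its blocks on the time axis. Put $r=\Delta(K+2)$.

\vspace{2mm}
\noindent{\bf Algorithm $DP$}\\
For each cell $Q$, from the bottom up, and each nonempty set ${\cal M}$ of machines, compute a schedule $S(Q,{\cal M})$ as follows.\\
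1. Enumerate all ways of giving each child $Q'$ a possibly empty set ${\cal M}_{Q'}\subseteq{\cal M}$.\\
2. On each machine of ${\cal M}$, remove from the range of $Q$ the ranges of the children that were given this machine. The remaining maximal intervals form at most $r$ bins. Let $A_Q$ consist of the jobs with due date in the range of $Q$, but not in the range of a child with ${\cal M}_{Q'}\ne\varnothing$.\\
3. Apply Lemma 9 to these bins and $A_Q$, and add the schedules $S(Q',{\cal M}_{Q'})$ of the children with ${\cal M}_{Q'}\ne\varnothing$. Let $S(Q,{\cal M})$ be the best result.

\vspace{2mm}
By induction, $S(Q,{\cal M})$ uses only the machines ${\cal M}$, only times in the range of $Q$, and only jobs with due dates in that range. So the schedules combined in step 3 share neither jobs nor machine time.

\st{Lemma 10} For some choice of the two ladders and of $\xi$, there are:

(a) a schedule $\sigma$ with $g(\sigma)\ge(1-O(\epsilon))OPT$ and $v(\sigma)\le4OPT$;

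(b) a subtree of {\it active} cells, containing the root, with nonempty machine sets ${\cal M}(Q)$. The root has all machines, and the set of a child is contained in that of its parent.

\noindent They have the following property. For an active cell $Q$, perform step 2 with ${\cal M}={\cal M}(Q)$, giving ${\cal M}(Q')$ to each active child $Q'$ and $\varnothing$ to the other children. Then the jobs of $\sigma$ in $A_Q$ run in the resulting bins and satisfy the conditions of Lemma 9.
\pf We start from $\sigma^*$ and only delete or move jobs, so $v(\sigma)\le4OPT$. For some choice of the first ladder, the discarded jobs cost $O(\epsilon)OPT$.

{\it Step 1: nesting the long jobs.} Delete the long jobs $e$ for which $\mu(e)$ is near the second ladder. Each remaining long job has a {\it level} $\ell\in\{0,\ldots,L\}$, defined by
\[
G'\gamma_{\ell-1}\le\mu(e)<\gamma_\ell/G'.
\]
Delete it if its span does not lie in one cell of that level. For uniformly random $\xi$, this has probability at most $\mu(e)/\gamma_\ell<\epsilon$. So for some ladder and some $\xi$, these two deletions cost $O(\epsilon)OPT$.

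For each surviving long job $e$ of level $\ell\ge1$, take the at most two cells of level $\ell-1$ that contain the first or last block of its span. Delete all long jobs whose spans lie in one of these cells. We do this for all $e$ simultaneously. By (\ref{mass}) and (\ref{ply}), the cost for $e$ is at most $2\omega\Delta\gamma_{\ell-1}\le2\omega\Delta\mu(e)/G'$. By the same inequalities, the total cost is at most
\[
2\omega\Delta^2W/G'\le10\epsilon OPT .
\]
No long job is deleted after this point.

Call a cell active if it is the root or contains the span of a remaining long job. Let $Q$ be an active cell of level $\ell$, and let $e$ be a remaining long job whose span meets $Q$. If $e$ has level at most $\ell$, its span lies in $Q$. If $e$ has level $\ell'>\ell$, the cell of level $\ell'-1$ containing $Q$ is active, so it contains neither end block of the span of $e$. Then $e$ crosses both ends of the range of $Q$, and we say that $e$ {\it covers} $Q$.

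Let ${\cal M}(Q)$ be the set of machines with no job covering $Q$. By the last paragraph, neither end of the range of $Q$ is crossed on these machines. A job covering $Q$ cannot share a machine with a long job whose span lies in $Q$, since the second of the two would start after its due date. Hence ${\cal M}(Q)\neq\varnothing$. No job covers the root, and a job covering a cell also covers its children. This proves (b).

{\it Step 2: idle time at uncrossed boundaries.} Fix a machine, and let $\beta<\beta'$ be consecutive among the boundaries that are not crossed on it. Note that $\beta_0$ and $\beta_T$ are never crossed. Take the jobs of this machine with due dates in $[\beta,\beta')$, and run them alone from time $0$, in their present order. None of them is delayed. Their due dates and lengths are below $\beta'/G$, so they finish before $2\beta'/G$.

Let $y=(m+1)\beta$. Each of these jobs has $d_j\ge G\beta\ge y/\epsilon^2$, and either $p_j<\beta/G$ or $p_j\ge G\beta$. Apply Lemma 7, and then move the idle period in front of $A$. The jobs of $A$ finish by time $3y/\epsilon\le G\beta$, so they gain their full values. All these jobs now lie in $[(m+1)\beta,\beta'/2]$, and each job $j$ starts before $2d_j$.

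Doing this for every machine and every such pair gives a feasible schedule. Each job is involved once, so the cost is at most $16\epsilon OPT$. For each machine and boundary $\beta$, one of the following now holds. Either $\beta$ is not crossed on the machine, which is then idle during $[\beta/2,(m+1)\beta]$, or a job crossing $\beta$ occupies the machine throughout $[\beta/2,\beta]$.

{\it Step 3: postponing short jobs.} Call a boundary {\it open} if there is a machine on which it is not crossed. For a job $j$, let $\beta$ be the last open boundary below $d_j$. Suppose that $j$ starts before $\beta$. It does not cross $\beta$, so by Step 2 it ends by $\beta/2$, and in particular it is short. The jobs of this kind that belong to one boundary $\beta$ have total length at most $m\beta$. Move them into $[\beta,(m+1)\beta]$ on one machine on which $\beta$ is not crossed. There they gain their full values.

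The resulting schedule $\sigma$ satisfies (a). Every job $j$ still starts before $2d_j$, and $d_j<\beta$ implies $2d_j<\beta$. Hence:

(P1) if $\beta$ is not crossed on a machine, that machine is idle during $[\beta/2,\beta]$;

(P2) if $\beta$ is open, a job starts before $\beta$ if and only if its due date is below $\beta$.

{\it Step 4: the conditions of Lemma 9.} Let $Q$ be an active cell of level $\ell$, and let $j\in A_Q$ be a job of $\sigma$. The ends of the range of every active cell are open. So by (P2), $j$ starts in the range of $Q$, but not in the range of an active child. Its machine belongs to ${\cal M}(Q)$, since every other machine runs a covering job throughout the range of $Q$. Thus $j$ starts in one of the bins. The right end $b$ of this bin is not crossed on its machine, so $j$ ends by $b/2$ by (P1).

If $j$ is long, it does not cover $Q$, so its span lies in $Q$ and its level is at most $\ell$. If its level were smaller, its span would lie in an active child, contradicting $j\in A_Q$. Hence $\mu(j)\ge\gamma_{\ell-1}$. By (\ref{ply}), there are at most $\Delta K\le r$ such jobs. \q

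\st{Theorem 11} The problem $P||X_w$ has a deterministic EPTAS.
\pf If $m\ge m_0$, use Theorem 4. Otherwise run Algorithm $DP$ for all choices of the two ladders and of $\xi$, and return the best schedule computed for the root.

Take the choice given by Lemma 10. The sets $A_Q$ of the active cells partition the jobs that were not discarded. Their due dates have no scale in common, because the boundaries are powers of two. By Lemma 9 and induction over the active cells, the returned gain is at least
\[
g(\sigma)-O(\epsilon)v(\sigma)-\frac{\epsilon}{\log N}\,\nu\Big(\bigcup_{Q\text{ active}}A_Q\Big)\ \ge\ (1-O(\epsilon))OPT,
\]
where we used Lemma 10(a) and (\ref{nu}).

There are $1/\epsilon^2$ pairs of ladders, and $\gamma_L\le KG'W$ values of $\xi$. By (\ref{mass}), $W$ is polynomial in $N$ and $L=O(\log N)$. Each tree has at most $T(L+1)$ cells, and each cell needs at most $2^{m(K+2)}$ calls of Lemma 9. The numbers $G'$, $K$ and $r$ depend only on $m$ and $\epsilon$. Since $m<m_0$, the total time is $f(1/\epsilon)N^{O(1)}$. \q

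\section{No FPTAS for $P_2||X_w$}
With unit weights and a common due date, there is an FPTAS for every fixed $m$ (Chen et al., 2020; Li, 2020). Unlike the EPTAS, this does not extend to the general problem.

\st{Theorem 12} Unless P$=$NP, the problem $P_2||X_w$ has no FPTAS.
\pf We reduce from the NP-complete problem {\sc Partition} (Garey \& Johnson, 1979). Given positive integers $a_1,\ldots,a_k\le B$ with sum $2B$, it asks whether some of them have sum $B$. Let $h=\lceil\log_2B\rceil$ and $E=B+2^{h+1}$. For each $a_i$, create an {\it item job} with length $a_i$ and due date $B$. For $i=0,\ldots,h$, create two {\it chain jobs} with length $2^i$ and due date $E-2^i$. Put $w_j=1/p_j$, so that each of the $n=k+2h+2$ jobs has value $1$. The weights can be scaled to integers of polynomial length.

If a partition exists, put one part on each machine, followed by chain jobs of lengths $2^h,\ldots,2,1$. Every job is entirely early, so $OPT=n$.

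Conversely, suppose that a schedule without idle time has gain above $n-1/2$. Then every job ends before $d_j+p_j/2$. So a chain job of length $2^i$ ends before $E-2^{i-1}$, and an item job ends before $3B/2<E-2^h$. The completion times are integers and the total length is $2(E-1)$, so both machines finish exactly at $E-1$.

Let $0\le i\le h$, and suppose that the chain jobs shorter than $2^i$ fill $[E-2^i,E-1]$ on both machines. This is trivially true for $i=0$. By the bounds above, a job ending at $E-2^i$ is neither an item job nor a chain job longer than $2^i$. So it is a chain job of length $2^i$, and the supposition holds for $i+1$. By induction, the chain jobs fill $[B,E-1]$ on both machines, and the item jobs form a partition.

An FPTAS with $\epsilon=1/(3n)$ would therefore decide {\sc Partition} in polynomial time. \q

\section{Conclusion}
Early work scheduling on identical machines has an EPTAS for arbitrary due dates and weights, and for unit weights its running time is linear in $n$. For arbitrary weights and few machines, our function $f$ grows very fast, and we have not tried to optimize it. It remains open whether time $2^{\poly(1/\epsilon)}N^{O(1)}$ suffices in that case, and whether the results extend to machines with different speeds.

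\section*{References}
Afrati, F., et al. (1999). Approximation schemes for minimizing average weighted completion time with release dates. {\it Proceedings of the 40th IEEE Symposium on Foundations of Computer Science}, 32-43.\\
Alon, N., Azar, Y., Woeginger, G. J., \& Yadid, T. (1998). Approximation schemes for scheduling on parallel machines. {\it Journal of Scheduling}, 1(1), 55-66.\\
Arkin, E. M., \& Silverberg, E. B. (1987). Scheduling jobs with fixed start and end times. {\it Discrete Applied Mathematics}, 18(1), 1-8.\\
Armbruster, A., Grandoni, F., Tinguely, A., \& Wiese, A. (2026). Improved approximation algorithms for non-preemptive throughput maximization. arXiv:2603.29451.\\
Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. {\it Journal of the ACM}, 45(5), 753-782.\\
Chen, X., Liang, Y., Sterna, M., Wang, W., \& B{\l}a\.{z}ewicz, J. (2020). Fully polynomial time approximation scheme to maximize early work on parallel machines with common due date. {\it European Journal of Operational Research}, 284(1), 67-74.\\
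Choi, B.-C., Park, M.-J., Kim, K. M., \& Min, Y. (2021). A parallel machine scheduling problem maximizing total weighted early work. {\it Asia-Pacific Journal of Operational Research}, 38(6), 2150007.\\
Erlebach, T., Jansen, K., \& Seidel, E. (2005). Polynomial-time approximation schemes for geometric intersection graphs. {\it SIAM Journal on Computing}, 34(6), 1302-1323.\\
Garey, M. R., \& Johnson, D. S. (1979). {\it Computers and Intractability}. W. H. Freeman.\\
Gy\"orgyi, P., \& Kis, T. (2020). A common approximation framework for early work, late work, and resource leveling problems. {\it European Journal of Operational Research}, 286(1), 129-137.\\
Hochbaum, D. S., \& Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. {\it Journal of the ACM}, 32(1), 130-136.\\
Im, S., Li, S., \& Moseley, B. (2020). Breaking $1-1/e$ barrier for nonpreemptive throughput maximization. {\it SIAM Journal on Discrete Mathematics}, 34(3), 1649-1669.\\
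Jansen, K., Klein, K.-M., \& Verschae, J. (2020). Closing the gap for makespan scheduling via sparsification techniques. {\it Mathematics of Operations Research}, 45(4), 1371-1392.\\
Li, W. (2020). Improved approximation schemes for early work scheduling on identical parallel machines with common due date. arXiv:2007.12388.\\
Palma Foster, C., Schewior, K., \& Soto, J. A. (2026). Maximizing early work on identical parallel machines via the configuration LP. arXiv:2612.29277.\\
Sterna, M., \& Czerniachowska, K. (2017). Polynomial time approximation scheme for two parallel machines scheduling with a common due date to maximize early work. {\it Journal of Optimization Theory and Applications}, 174, 927-944.\\
Tardos, \'E. (1986). A strongly polynomial algorithm to solve combinatorial linear programs. {\it Operations Research}, 34(2), 250-256.

\end{document}
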